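\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\supp}{supp}

\title{Constrained EMML Is Nearly Optimal\\ and Can Be Run without Bregman Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

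\begin{abstract}
The constrained EMML algorithm minimizes a Poisson negative log-likelihood over a convex set. Its error after $T$ iterations is at most $Y\log n/T$, where $Y$ is the number of counts and $n$ the number of pixels. We prove that this rate cannot be accelerated. For an explicit polytope of dimension polynomial in $T$, every deterministic method that uses $T$ rounds of products with the forward operator and its adjoint has worst-case error at least $Y/(384T)$, even if all computations with the constraint set are free. We then show that the projections can be dispensed with. An explicit multiplicative iteration handles linear constraints, products of simple convex constraints and total variation. Its iterates converge, and its averages attain the EMML rate up to constants and a logarithm.
\end{abstract}

\section{Introduction}

Emission tomography, fluorescence microscopy and hyperspectral unmixing all require estimating an image $x\in\R^n_{\ge0}$ from counts $y\sim\mathrm{Poisson}(Ax)$, where $A\in\R^{m\times n}_{\ge0}$. When prior knowledge is given by a closed convex set $C\subset\R^n_{\ge0}$, the maximum-likelihood problem is
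\begin{equation}\label{eq:P}
\min_{x\in C}F(x),\qquad F(x)=\KL(y,Ax)=\sum_i\Big[y_i\log\frac{y_i}{(Ax)_i}+(Ax)_i-y_i\Big].
\end{equation}
We assume that $A$ has no zero row, that $A^\top y>0$, and that $C$ contains a positive vector. With componentwise operations, and omitting terms with $y_i=0$, put
\[
Y=\sum_iy_i,\qquad w=A^\top\one,\qquad r(x)=A^\top\frac{y}{Ax},\qquad e(x)=x\odot r(x).
\]
The EMML algorithm \cite{Richardson,Lucy,SV} is the map $x\mapsto e(x)/w$. Clerc, Martin, Papadakis and Steidl \cite{CMPS} view it as mirror descent in $\log x$ and add a Bregman projection. Their constrained EMML iteration is
\begin{equation}\label{eq:cEMML}
x^{k+1}=\argmin_{z\in C}\ \ip{w}{z}-\ip{e(x^k)}{\log z}.
\end{equation}
They prove convergence when $C$ is also convex in logarithmic coordinates and $\log x^k$ is bounded. They identify the cost of the projection as the obstacle to general linear or convex constraints. An inequality of Csisz\'ar and Tusn\'ady \cite{CT} gives the error bound $Y\log n/k$ for \eqref{eq:cEMML}, whatever $A$ and $C$ are; see \cite{AKL,ChuLi} for mirror descent treatments of this rate in the classical case. Two questions follow.

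\emph{Can the rate be accelerated?} For objectives with a Lipschitz gradient, momentum turns $1/k$ into $1/k^2$ on every convex set onto which one can project \cite{BT}. Accelerated Bregman methods display the same gain in experiments with Poisson data \cite{HRX}. On the other hand, acceleration is impossible for general relatively smooth functions \cite{DTAB}, even when the reference function is the entropy \cite{AO}. These lower bounds concern abstract function classes accessed through values and gradients. They do not cover the Poisson likelihood, for which an algorithm can apply $A$ and $A^\top$ to any vector.

\emph{Can the projection be avoided?} Green's one-step-late method \cite{Green} is explicit but has no general convergence guarantee. EM-TV \cite{EMTV} solves a denoising problem in each iteration. The convergence proof for the EM-preconditioned method of \cite{Krol} uses a fixed preconditioner, and the coercivity assumption in \cite{MBM} excludes total variation. Primal--dual methods \cite{CP,HHWS} converge at rate $1/k$, but their constants involve Euclidean norms of primal or dual solutions and can grow like a power of the dimension.

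\paragraph*{Contributions}
We answer the first question negatively for deterministic methods, and the second positively.
\begin{itemize}
\item Theorem~\ref{thm:lower} shows that accuracy $\varepsilon Y$ in \eqref{eq:P} requires $\Omega(1/\varepsilon)$ rounds of products with $A$ and $A^\top$, already for linear constraints in dimension $n=\mathrm{poly}(1/\varepsilon)$. Hence \eqref{eq:cEMML} is optimal up to a factor $O(\log n)$.
\item Theorem~\ref{thm:upper} analyzes a multiplicative algorithm in which the projection is replaced by a fixed number of closed-form steps. Any number of steps, including one, gives convergence of the iterates. To our knowledge, this is the first explicit method for Poisson problems with total variation or general linear constraints whose $1/k$ bound depends only logarithmically on the dimension.
\end{itemize}
Section~\ref{sec:back} recalls the EMML rate. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper} presents the algorithm, and Section~\ref{sec:concl} lists what remains open.

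\section{Background on EMML}\label{sec:back}

The results of this section are essentially contained in \cite{CT}. We prove them in the form needed later. For $x\ge0$ with $F(x)<\infty$ and $z>0$, let
\[
\nu_{ij}=\frac{y_iA_{ij}x_j}{(Ax)_i},\qquad
\Delta(x,z)=\sum_{i,j}\nu_{ij}\log\frac{x_j(Az)_i}{z_j(Ax)_i}.
\]
Terms with zero weight are omitted. We have $\sum_i\nu_{ij}=e_j(x)$ and $\sum_j\nu_{ij}=y_i$. The quantity $\Delta(x,z)$ is a weighted sum of Kullback--Leibler divergences between probability vectors, so it is nonnegative. Moreover,
\begin{equation}\label{eq:Q}
F(z)+\Delta(x,z)=F(x)+\ip{w}{z-x}+\ip{e(x)}{\log(x/z)},
\end{equation}
and this function is convex in $z$.

\begin{lemma}\label{lem:EM}
For all $\bar x,z>0$ and all $x\ge0$ with $F(x)<\infty$,
\[
\ip{w-e(\bar x)/z}{z-x}\ \ge\ F(z)+\Delta(x,z)-F(x)-\Delta(x,\bar x).
\]
\end{lemma}

\begin{proof}
Put $\tau_{ij}=\bar x_j(Ax)_i/(z_j(A\bar x)_i)$. The left side equals $\ip{w}{z-x}+\sum\nu_{ij}(\tau_{ij}-1)$. By \eqref{eq:Q}, the right side equals $\ip{w}{z-x}+\sum\nu_{ij}\log\tau_{ij}$.
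\end{proof}

\begin{proposition}\label{prop:EMML}
Let $x^0$ minimize $\ip{w}{z}-\frac Yn\sum_j\log z_j$ over $C$. Then the iterates \eqref{eq:cEMML} satisfy
$F(x^k)-\min_CF\le Y\log n/k$ for $k\ge1$.
\end{proposition}

\begin{proof}
The optimality condition of \eqref{eq:cEMML} and Lemma~\ref{lem:EM} give
$F(x^{k+1})-F(x)\le\Delta(x,x^k)-\Delta(x,x^{k+1})$ for $x\in C\cap\dom F$.
Taking $x=x^k$ shows that $F(x^k)$ is nonincreasing. Taking a solution $x=x^*$ and summing bounds the error by $\Delta(x^*,x^0)/k$.

Write $e^*=e(x^*)$. From $\log t\le t-1$, $e_j^*\le Y$ and the optimality of $x^0$, we get
\[
\ip{e^*}{\log(x^*/x^0)}\le\frac Yn\sum_j\frac{x^*_j}{x^0_j}-Y+\sum_je_j^*\log\frac{ne_j^*}{Y}\le\ip{w}{x^*-x^0}+Y\log n.
\]
By \eqref{eq:Q}, $\Delta(x^*,x^0)\le F(x^*)-F(x^0)+Y\log n\le Y\log n$.
\end{proof}

\section{Constrained EMML Cannot Be Accelerated}\label{sec:lower}

\begin{definition}
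A \emph{$(T,P)$-method} is a deterministic procedure that knows $y$ and $C$ and runs for $T$ rounds. In each round it chooses $P$ vectors $x\in\R^n$ and $P$ vectors $v\in\R^m$ as arbitrary functions of the earlier answers, and it receives all the products $Ax$ and $A^\top v$. It then returns a point $\hat x\in\R^n_{\ge0}$.
\end{definition}

Queries need not be feasible or nonnegative, and any optimization over $C$ is free. A gradient of $F$ costs two rounds with $P=1$. So does an iteration of \eqref{eq:cEMML}, once $w$ is known. We write $\dist_1$ for the $\ell^1$ distance.

\begin{theorem}\label{thm:lower}
For all integers $T,P\ge1$ there are $n=O(T^{19}P^9)$ and a polytope $C\subset\R^n_{>0}$, defined by at most $n$ equations and $n$ inequalities, with the following property. Let $m=n$ and $y=\one$. For every $(T,P)$-method there is a doubly stochastic matrix $A$ on which its output satisfies
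\[
F(\hat x)+\tfrac12\dist_1(\hat x,C)-\min_CF\ \ge\ \frac{Y}{384\,T}.
\]
Moreover, $x\ge\frac12\one$ and $Ax\ge\frac12y$ for every $x\in C$.
\end{theorem}

The distance term covers methods that are only approximately feasible. The last assertion shows that the difficulty does not come from the singularity of the logarithm.

The vertices of $C$ will encode the paths in a layered graph, and $A$ will hide one of these paths. At the first layer where another path leaves the hidden one, $A$ sends a constant fraction of that layer's intensity to very few detectors. The loss in likelihood is essentially linear in the intensity wasted in this way, so averaging over wrong paths does not reduce it. We choose $A$ by a resisting oracle, keeping its unrevealed part orthogonal to earlier queries, as in \cite{NY,OX}. The main work is to do this while keeping $A$ nonnegative.

\subsection{The polytope}

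Set $K=2T+1$, $R=PT+1$ and $b=1+10^8K^2R^3$. Choose a prime $q$ with $640Kb\le q\le1280Kb$, and put
\[
\gamma=\frac{b-1}{q}\le\frac1{640K},\qquad\Omega=\mathbb F_q^3,\qquad n=K|\Omega|=O(T^{19}P^9).
\]
A vector in $\R^n$ consists of $K$ blocks, each of which is a function on $\Omega$. We write $\E$ for the uniform average on $\Omega$. The spaces $L^1,L^2$ and orthogonality refer to this average.

Let $\Sigma=\{0,\dots,b-1\}\subset\mathbb F_q$. We call its elements \emph{letters}, and we call the elements of $\Sigma^2$ \emph{states}. For a state $\sigma=(\sigma',\sigma'')$ and a letter $c$, define
\[
\ell_\sigma(\omega)=\omega_0+\sigma'\omega_1+\sigma''\omega_2,\qquad
\rho_{\sigma,c}=q\,\one_{\{\ell_\sigma=c\}},
\]
so that $\E\rho_{\sigma,c}=1$. Two distinct states give linearly independent forms, which are independent uniform random variables on $\Omega$. Hence the spaces $\mathcal H_\sigma$ of mean-zero functions of $\ell_\sigma$ are mutually orthogonal.

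A \emph{path} is a sequence $\mathbf c=(c_1,\dots,c_K)\in\Sigma^K$. Its state at layer $t$ is $\sigma_t=(c_{t-2},c_{t-1})$, where $c_{-1}=c_0=0$. Define
\[
x^{\mathbf c}=\big(\tfrac12+\tfrac12\rho_{\sigma_t,c_t}\big)_{t=1}^K,\qquad
C=\operatorname{conv}\{x^{\mathbf c}:\mathbf c\in\Sigma^K\}.
\]
The functions $\rho_{\sigma,c}$ are linearly independent. Indeed, a linear relation reads $\sum_\sigma f_\sigma(\ell_\sigma)=0$ with $f_\sigma=0$ outside $\Sigma$. Orthogonality forces each $f_\sigma$ to be constant, and therefore zero. Thus $C$ is affinely isomorphic to the polytope of unit flows in the layered graph whose edges are the triples $(t,\sigma,c)$. That polytope is described by equations and $Kb^3\le n$ sign constraints. This gives the claimed description of $C$.

\subsection{Hiding one layer}

A state $\sigma$ is \emph{free} for a subspace $V\subset\R^\Omega$ if, for every letter $c$, there is $a\in V^\perp$ such that
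\begin{equation}\label{eq:free}
-2\gamma\le a\le1,\qquad|\E[a\rho_{\sigma,c}]|\le2\gamma,\qquad
\E[a\rho_{\sigma,c'}]\ge\tfrac12\quad\text{for all }c'\in\Sigma\setminus\{c\}.
\end{equation}

\begin{lemma}\label{lem:col}
If $\dim V\le R$, then at most $b^2/8$ states are not free for $V$. If $V$ consists of the constants, then every state is free.
\end{lemma}

\begin{proof}
Given $\sigma$ and $c$, let $f=\one_{\{\ell_\sigma\in\Sigma\setminus\{c\}\}}-\gamma$. Then $f\in\mathcal H_\sigma$ and $\E f^2\le\gamma$. The choice $a=f$ proves the second assertion.

For the first, we use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one \cite[Proposition 1.c.3]{LT}. Let $(v_i)$ be such a basis of $V$ for the $L^1$ norm. Put
\[
S=\sum_i|v_i|,\qquad\Omega'=\{S\le4Rq\},\qquad\tilde v_i=v_i\one_{\Omega'}.
\]
Since $\E S\le R$, the complement of $\Omega'$ has measure at most $1/(4q)$. Let $\Pi_\sigma$ be the orthogonal projection onto $\mathcal H_\sigma$. Bessel's inequality gives
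\[
\sum_\sigma\sum_i\|\Pi_\sigma\tilde v_i\|_{L^2}^2\le\E[S^2\one_{\Omega'}]\le4R^2q.
\]
The number of states with $\sum_i\|\Pi_\sigma\tilde v_i\|_{L^2}^2>\gamma/R$ is therefore at most
\[
\frac{4R^3q}{\gamma}=\frac{4R^3q^2}{b-1}\le\frac{4\cdot1280^2}{10^8}\,b^2\le\frac{b^2}8.
\]

We show that every other state $\sigma$ is free. By Cauchy--Schwarz, $\sum_i|\E[\tilde v_if]|\le\gamma$. The coordinates of any $v\in V$ are bounded by $\E|v|$, so
\[
|\E[vf\one_{\Omega'}]|\le\gamma\,\E|v|\qquad(v\in V).
\]
By Hahn--Banach there is a function $\xi$ with $|\xi|\le\gamma$ such that $a=f\one_{\Omega'}-\xi$ is orthogonal to $V$. We have $-2\gamma\le a\le1$ everywhere, and $|a|\le2\gamma$ on $\{\ell_\sigma=c\}$. For a letter $c'\ne c$, the set $\Omega'$ contains at least three quarters of $\{\ell_\sigma=c'\}$. Hence $\E[a\rho_{\sigma,c'}]\ge\frac34(1-\gamma)-\gamma\ge\frac12$.
\end{proof}

\begin{lemma}\label{lem:row}
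Let $U\subset\R^\Omega$ be a subspace of dimension at most $R$ that contains the constants. There is $\zeta\in[0,1]^\Omega$ such that $z=(\zeta-4\gamma)/(8\gamma)$ lies in $U^\perp$ and
\[
\E\zeta=4\gamma,\qquad\E[\zeta z]\ge\tfrac14,\qquad\E z^2\le\frac1{16\gamma}.
\]
\end{lemma}

\begin{proof}
Take a vertex $\zeta$ of the nonempty polytope $\{\zeta\in[0,1]^\Omega:\zeta-4\gamma\in U^\perp\}$. Its mean is $4\gamma$, and at most $R$ of its coordinates lie outside $\{0,1\}$. Since $R/|\Omega|\le\gamma$, we have $3\gamma\le\E\zeta^2\le4\gamma$. Thus $\E[\zeta z]\ge\frac38-2\gamma\ge\frac14$ and $\E z^2\le4\gamma/(8\gamma)^2$.
\end{proof}

Suppose that $V$ and $U$ contain the constants, and take $a$ from \eqref{eq:free} and $z$ from Lemma~\ref{lem:row}. The associated \emph{block} is the operator
\begin{equation}\label{eq:block}
x\longmapsto\E x+z\,\E[ax],\qquad\text{with adjoint}\qquad v\longmapsto\E v+a\,\E[zv].
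\end{equation}
Its entries are $(1+z(\omega)a(\omega'))/|\Omega|$. They are at least $1/(2|\Omega|)$, because $-\frac12\le z\le1/(8\gamma)$ and $-2\gamma\le a\le1$. The block is doubly stochastic because $\E a=\E z=0$. It acts on $V$ by plain averaging, and its adjoint acts on $U$ by plain averaging.

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Construction of the matrix.}
We build a path $\mathbf c$ and a block diagonal matrix $A=\operatorname{diag}(A_1,\dots,A_K)$ while the method runs. Let $V_t^k$ be spanned by the constants and the $t$-th blocks of all vectors submitted to $A$ in rounds $1,\dots,k$. Define $U_t^k$ in the same way for $A^\top$. These spaces have dimension at most $R$.

Before round $k$, the letters and blocks with index at most $2k-2$ are fixed, and we maintain two properties:
\begin{itemize}
\item[(a)] $\sigma_{2k-1}$ is free for $V_{2k-1}^{k-1}$;
\item[(b)] for at least half of the letters $c$, the state $(c_{2k-2},c)$ is free for $V_{2k}^{k-1}$.
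\end{itemize}
They hold for $k=1$ by Lemma~\ref{lem:col}. Once the queries of round $k$ are known, consider a uniformly random pair $(c_{2k-1},c_{2k})$ and the following events.
\begin{enumerate}
\item The state $\sigma_{2k}$ is not free for $V_{2k}^{k-1}$. By (b), this has probability at most $1/2$.
\item The state $\sigma_{2k+1}=(c_{2k-1},c_{2k})$ is not free for $V_{2k+1}^k$. By Lemma~\ref{lem:col}, this has probability at most $1/8$.
\item For more than half of the letters $c$, the state $(c_{2k},c)$ is not free for $V_{2k+2}^k$. By Lemma~\ref{lem:col} and Markov's inequality, this has probability at most $1/4$. This event is omitted when $k=T$.
\end{enumerate}
Fix a pair for which none of these events occurs. This restores (a) and (b) for the next round. For $t=2k-1$ and $t=2k$, let $A_t$ be a block \eqref{eq:block} built from $\sigma_t,c_t,V_t^{k-1},U_t^{k-1}$, with associated functions $a_t,\zeta_t,z_t$. Answer round $k$ using $A_1,\dots,A_{2k}$ on the first $2k$ blocks and plain averaging on the others.

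After round $T$ the method returns $\hat x$. Let $x'$ be an $\ell^1$-nearest point to $\hat x$ in $C$, and write it as a convex combination of path vectors. Choose the last letter $c_K$ so that the completed path $\mathbf c$ has weight at most $1/2$ in this combination. The state $\sigma_K$ is free for $V_K^T$, so we can build $A_K$ from $\sigma_K,c_K,V_K^T,U_K^T$.

Each block acts by averaging on all queries answered before it was built. Hence all answers agree with the final matrix $A$, and the method returns $\hat x$ on this matrix. Every block of a point of $C$ has mean one, so $Ax\ge\frac12\one$ on $C$.

\paragraph{The hidden path fits the data.}
The $t$-th block of $Ax^{\mathbf c}$ is $1+\theta_tz_t\ge\frac12$, where $|\theta_t|\le\gamma$ by \eqref{eq:free}. Since $s-\log(1+s)\le s^2$ for $s\ge-\frac12$,
\begin{equation}\label{eq:good}
\min_CF\le|\Omega|\sum_t\theta_t^2\,\E z_t^2\le|\Omega|\,K\gamma.
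\end{equation}

\paragraph{The output does not.}
Define the linear functional
\[
\Phi(x)=\sum_{t=1}^K\E[\zeta_t\,A_tx_t].
\]
All its terms are nonnegative for $x\ge0$. Suppose that a path $\mathbf c'$ first differs from $\mathbf c$ at layer $t$. Its state there is $\sigma_t$, so
\[
\Phi(x^{\mathbf c'})\ge4\gamma+\E[\zeta_tz_t]\cdot\tfrac12\E[a_t\rho_{\sigma_t,c'_t}]\ge\tfrac1{16}.
\]
Consequently $\Phi(x')\ge\frac1{32}$. As $A$ is doubly stochastic and $0\le\zeta_t\le1$, it follows that
$\Phi(\hat x)\ge\frac1{32}-\dist_1(\hat x,C)/|\Omega|$.

For $v\ge0$ and $\zeta\in[0,1]$ we have $v-1-\log v\ge\zeta(v/2-1)$, as one checks at $\zeta=0$ and $\zeta=1$. Summing over the detectors gives
\[
F(\hat x)\ge|\Omega|\big(\tfrac12\Phi(\hat x)-4K\gamma\big)
\ge|\Omega|\big(\tfrac1{64}-4K\gamma\big)-\tfrac12\dist_1(\hat x,C).
\]
Subtract \eqref{eq:good} and use $5K\gamma\le\frac1{128}$. The quantity in the theorem is then at least $|\Omega|/128=Y/(128K)\ge Y/(384T)$. \qed

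\begin{remark}
The theorem also rules out acceleration for general Lipschitz convex penalties. Indeed, the minimum of $F+\frac12\dist_1(\cdot,C)$ over $\R^n_{\ge0}$ is at most $\min_CF$.
\end{remark}

\section{Constrained EMML without Bregman Projections}\label{sec:upper}

We first consider
\begin{equation}\label{eq:G}
\min_{x\ge0}\ G(x)=F(x)+h(Bx),\qquad h(Bx)=\sum_{l=1}^ph_l(B_lx).
\end{equation}
Each $B_l$ is a nonzero matrix with entries of any sign. Each $h_l$ is nonnegative, convex and $1$-Lipschitz for the Euclidean norm, so its conjugate $h_l^*$ has its domain in the unit ball. Weights are absorbed into $B_l$. Total variation corresponds to $h_l=\|\cdot\|$, and constraints are treated in Corollary~\ref{cor:con}.

\subsection{The algorithm}

Let $|B|$ be the $p\times n$ matrix whose $(l,j)$ entry is the norm of the $j$-th column of $B_l$. Fix a vector $\beta\ge|B|^\top\one$ and put $\kappa=\max_j\beta_j/w_j$. For $u=(u_l)_l$, define
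\[
\varphi(u)=\big(\tfrac12\|u_l\|^2\big)_{l=1}^p,\qquad g(u)=B^\top u+|B|^\top\varphi(u).
\]

\begin{algorithm}[ht]
\caption{Constrained EMML without Bregman projections}\label{alg}
\textbf{Input:} an integer $M\ge1$. Set $c=32\beta$, $x^0=\bar x^0=Y/(nw)$ and $u^0=u^{-1}=0$. Write $\mu^t=|B|(x^t+x^0)$.
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\State $e^k=\bar x^k\odot A^\top(y/A\bar x^k)$\Comment{the only use of $A$}
\For{$t=kM,\dots,(k+1)M-1$}
\State $s^t=B^\top u^t+g(u^t)-g(u^{t-1})$ and $d^t=w+s^t+2c$
\State $x^{t+1}=x^t\odot\Big(\big(c+\sqrt{c^2+d^t\odot e^k/x^t}\,\big)\big/d^t\Big)^2$
\State $u_l^{t+1}=\prox_{h_l^*/\mu_l^{t+1}}\big((\mu_l^tu_l^t+B_lx^{t+1})/\mu_l^{t+1}\big)$ for each $l$
\EndFor
\State $\bar x^{k+1}=(x^{kM+1}+\dots+x^{(k+1)M})/M$
\EndFor
\end{algorithmic}
\end{algorithm}

Since $\|u_l^t\|\le1$, we have $|s^t|\le5\beta$. Thus $d^t>0$ and $x^t>0$ for all $t$. With no penalty and $\beta=0$, Algorithm~\ref{alg} is exactly EMML.

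Several ingredients have earlier sources. The dual weights $\mu^t$ and the term $|B|^\top\varphi(u)$ adapt Sherman's area-convex regularizer for bilinear games \cite{Sherman,JT}. The extrapolation follows \cite{CP}. Line~5 is an M-step with a Hellinger proximal term, of the type studied in \cite{IST}. Reusing one E-step for $M$ inner steps is a form of gradient sliding \cite{Lan}. Lemma~\ref{lem:EM} allows us to combine them without any smoothness constant for $F$.

\begin{theorem}\label{thm:upper}
Let $x^*$ solve \eqref{eq:G}, and put $W=\max\{Y,\ip{w}{x^*}\}$ and $\Lambda=1+\log(n(1+\kappa)W/Y)$.
\begin{enumerate}
\item[(i)] For all $M,N\ge1$, the average $\hat x^N=\frac1N\sum_{k=1}^N\bar x^k$ satisfies
\[
G(\hat x^N)-G(x^*)\le\varepsilon_N:=\Big(1+\frac{33\kappa}{M}\Big)\frac{W\Lambda}{N}.
\]
\item[(ii)] If $\beta>0$, then for every $M\ge1$ the sequence $(x^t)$ converges to a solution of \eqref{eq:G}.
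\end{enumerate}
\end{theorem}

The solution need not be unique or positive. If $h$ is positively homogeneous, as for total variation, differentiating $G(\tau x^*)$ at $\tau=1$ gives $\ip{w}{x^*}+h(Bx^*)=Y$, so $W=Y$. In general $W\le2(Y+F(x^*))$, because $F(x^*)\ge\KL(Y,\ip{w}{x^*})$.

With $M=\lceil1+\kappa\rceil$, accuracy $\varepsilon W$ costs $O(\Lambda/\varepsilon)$ products with $A$ and $A^\top$, and $O((1+\kappa)\Lambda/\varepsilon)$ inner steps.

\subsection{An energy inequality}

Fix $x\ge0$ with $F(x)<\infty$, and fix $u\in\dom h^*$. Let
\[
\KL_\beta(z,z')=\sum_j\beta_j\KL(z_j,z'_j),\qquad
H(z,z')=\sum_j\beta_j\big(\sqrt{z_j}-\sqrt{z'_j}\big)^2\le\KL_\beta(z,z').
\]
Along the iteration, put
\[
\delta_l^t=\|u_l^t-u_l^{t-1}\|,\qquad J^t=\ip{\mu^t}{(\delta^t)^2},\qquad
H^t=H(x^t,x^{t-1}),\qquad v^t=g(u^t)-g(u^{t-1}).
\]
The function $\frac12\|\cdot\|^2$ is $1$-Lipschitz on the unit ball, so $|v^t|\le2|B|^\top\delta^t$. Define
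\begin{align*}
D^t&=\ip{\mu^t}{\varphi(u^t-u)}+\ip{|B|(x^t-x)}{\varphi(u^t)-\varphi(u)},\\
E^t&=32\KL_\beta(x,x^t)+D^t-\ip{v^t}{x^t-x}+\tfrac14J^t,\\
\mathcal E^k(x,u)&=\Delta(x,\bar x^k)+E^{kM}/M,
\end{align*}
and let $L(z,u)=F(z)+\ip{u}{Bz}-h^*(u)$.

\begin{lemma}\label{lem:energy}
For all $t,k\ge0$,
\begin{gather}
E^t\ge2\KL_\beta(x,x^t)+\tfrac34\ip{\mu^t}{\varphi(u^t-u)},\label{eq:coercive}\\
L(\bar x^{k+1},u)-G(x)+\frac1M\sum_{t=kM+1}^{(k+1)M}\Big(2H^t+\tfrac18J^t\Big)\le\mathcal E^k(x,u)-\mathcal E^{k+1}(x,u).\label{eq:key}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Cross terms.} For $\delta\in[0,2]^p$ and $z\ge0$, we claim that
\begin{equation}\label{eq:cross}
\ip{\delta}{|B|\,|z-x^t|}\le\tfrac18\ip{\mu^t}{\delta^2}+10H(z,x^t).
\end{equation}
With $\eta_j=|\sqrt{z_j}-\sqrt{x_j^t}|$, we have
\[
\delta_l|z_j-x_j^t|\le2\delta_l\sqrt{x_j^t}\,\eta_j+2\eta_j^2\le\tfrac18x_j^t\delta_l^2+10\eta_j^2.
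\]
Multiplying by $|B|_{lj}$ and summing proves \eqref{eq:cross}. It follows that the second term of $D^t$ is at most $\frac14\ip{\mu^t}{\varphi(u^t-u)}+10H(x,x^t)$ in absolute value. Also $|\ip{v^t}{x^t-x}|\le\frac14J^t+20H(x,x^t)$. These two bounds give \eqref{eq:coercive}.

\emph{Primal step.} Line~5 solves, componentwise,
\begin{equation}\label{eq:primal}
w+s^t-\frac{e^k}{x^{t+1}}+2c\Big(1-\sqrt{x^t/x^{t+1}}\Big)=0.
\end{equation}
We have $2(1-\sqrt{x^t/x^{t+1}})\le\log(x^{t+1}/x^t)$ and
\begin{equation}\label{eq:sq}
2x^{t+1}\Big(1-\sqrt{x^t/x^{t+1}}\Big)=x^{t+1}-x^t+\big(\sqrt{x^{t+1}}-\sqrt{x^t}\big)^2.
\end{equation}
Taking the inner product of \eqref{eq:primal} with $x^{t+1}-x$ therefore gives
\begin{equation}\label{eq:p}
\ip{w-e^k/x^{t+1}+s^t}{x^{t+1}-x}\le32\big(\KL_\beta(x,x^t)-\KL_\beta(x,x^{t+1})-H^{t+1}\big).
\end{equation}

\emph{Dual step.} Line~6 says that
\begin{equation}\label{eq:dual}
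B_lx^{t+1}+\mu_l^tu_l^t-\mu_l^{t+1}u_l^{t+1}\in\partial h_l^*(u_l^{t+1}).
\end{equation}
Together with $h(Bx)\ge\ip{u^{t+1}}{Bx}-h^*(u^{t+1})$, this yields
\begin{equation}\label{eq:d}
\ip{u}{Bx^{t+1}}-h^*(u)-h(Bx)\le\ip{B^\top u^{t+1}}{x^{t+1}-x}+\sum_l\ip{u_l-u_l^{t+1}}{\mu_l^{t+1}u_l^{t+1}-\mu_l^tu_l^t}.
\end{equation}
We can rewrite $D^t$ as
\[
D^t=\sum_l\mu_l^t\ip{u_l^t}{u_l^t-u_l}-\ip{|B|(x+x^0)}{\varphi(u^t)-\varphi(u)}.
\]
Expanding the squares then shows that the last sum in \eqref{eq:d} equals
\[
D^t-D^{t+1}-\tfrac12J^{t+1}+\ip{|B|(x^{t+1}-x)}{\varphi(u^{t+1})-\varphi(u^t)}-Z^t,
\]
where $Z^t=\sum_l(\mu_l^{t+1}-\mu_l^t)\ip{u_l^t}{u_l^{t+1}-u_l^t}$.

\emph{Summation.} Add \eqref{eq:p} and \eqref{eq:d}, moving the term with $s^t$ to the right. The terms on the right that are paired with $x^{t+1}-x$ combine to
\[
\ip{v^{t+1}-v^t}{x^{t+1}-x}=\ip{v^{t+1}}{x^{t+1}-x}-\ip{v^t}{x^t-x}-\ip{v^t}{x^{t+1}-x^t}.
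\]
By \eqref{eq:cross}, applied at times $t$ and $t+1$ respectively,
\[
|\ip{v^t}{x^{t+1}-x^t}|\le\tfrac14J^t+20H^{t+1},\qquad|Z^t|\le\tfrac18J^{t+1}+10H^{t+1}.
\]
We obtain
\[
\ip{w-e^k/x^{t+1}}{x^{t+1}-x}+\ip{u}{Bx^{t+1}}-h^*(u)-h(Bx)\le E^t-E^{t+1}-2H^{t+1}-\tfrac18J^{t+1}.
\]
Average this over the $k$-th inner loop. By Lemma~\ref{lem:EM} and the convexity of \eqref{eq:Q}, the average of the first term is at least
$F(\bar x^{k+1})+\Delta(x,\bar x^{k+1})-F(x)-\Delta(x,\bar x^k)$. This proves \eqref{eq:key}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Since $h$ is finite, every solution $x^*$ admits $u^*\in\partial h(Bx^*)$ such that $x^*$ minimizes $L(\cdot,u^*)$ on $\R^n_{\ge0}$. In particular, $r(x^*)\le w+B^\top u^*\le(1+\kappa)w$.

\paragraph{The rate.}
Sum \eqref{eq:key} with $x=x^*$ and $u\in\partial h(B\hat x^N)$. Convexity and \eqref{eq:coercive} give
\[
G(\hat x^N)-G(x^*)\le\big(\Delta(x^*,x^0)+E^0/M\big)/N.
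\]
We have $x_j^*/x_j^0\le nW/Y$ and $\ip{w}{x^0}=Y$. By Jensen's inequality,
\[
\Delta(x^*,x^0)=\ip{e(x^*)}{\log(x^*/x^0)}+\sum_iy_i\log\frac{(Ax^0)_i}{(Ax^*)_i}
\le Y\log\frac{nW}{Y}+Y\log\frac{\ip{r(x^*)}{x^0}}{Y}\le W\Lambda.
\]
Moreover, $\KL_\beta(x^*,x^0)\le\kappa\,\KL(w\odot x^*,w\odot x^0)\le\kappa W\Lambda$ and $D^0=\ip{|B|(x^0+x^*)}{\varphi(u)}\le\kappa W$. Hence $E^0\le33\kappa W\Lambda$, which proves (i).

\paragraph{Cluster points are solutions.}
Now let $\beta>0$. Choose a solution $x^*$ whose support contains the support of every solution; one exists by convexity. For $(x,u)=(x^*,u^*)$, we have $L(\bar x^{k+1},u)\ge G(x)$. By Lemma~\ref{lem:energy}, $\sum_t(H^t+J^t)<\infty$, and $(x^{kM})$ is bounded and stays away from zero on $\supp x^*$. Since $\mu^t\ge|B|x^0>0$, it follows that
\begin{equation}\label{eq:inc}
x^{t+1}-x^t\to0,\qquad u^{t+1}-u^t\to0,\qquad\bar x^k-x^{kM}\to0.
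\end{equation}

Let $(\tilde x,\tilde u)$ be a cluster point of $(x^{kM},u^{kM})$. Then $\supp\tilde x\supset\supp x^*$, so $F$ is finite and smooth near $\tilde x$. Passing to the limit in \eqref{eq:dual} gives $B\tilde x\in\partial h^*(\tilde u)$, and thus $L(\tilde x,\tilde u)=G(\tilde x)$. Passing to the limit in \eqref{eq:primal} shows that
\[
\eta=r(\tilde x)-w-B^\top\tilde u
\]
vanishes on $\supp\tilde x$. By convexity,
\begin{equation}\label{eq:face}
L(z,\tilde u)-G(\tilde x)\ge-\ip{\eta}{z}\qquad(z\ge0).
\end{equation}
Taking $z=x^*$ shows that $\tilde x$ is a solution, so $\supp\tilde x=\supp x^*$. This holds for every cluster point. Hence $x_j^t\to0$ for all $j\notin\supp x^*$.

\paragraph{The whole sequence converges.}
Fix one cluster point $(\tilde x,\tilde u)$ and write $\mathcal E^k=\mathcal E^k(\tilde x,\tilde u)$. This tends to zero along a subsequence. Let $I=\{j:\eta_j>0\}$, and note that $x_j^t\to0$ for $j\in I$. By \eqref{eq:key} and \eqref{eq:face},
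\begin{equation}\label{eq:quasi}
\mathcal E^{k+1}\le\mathcal E^k+\sum_{j\in I}\eta_j\bar x_j^{k+1}.
\end{equation}
Put $\alpha_j=r_j(\tilde x)-\eta_j/4$. By \eqref{eq:coercive} and \eqref{eq:inc}, there is $\epsilon_0>0$ such that, for all large $k$, the bound $\mathcal E^k\le\epsilon_0$ implies
\[
r_j(\bar x^k)\ge\alpha_j,\qquad w_j+s_j^t\le\alpha_j-\eta_j/2\qquad(j\in I,\ kM\le t<(k+1)M).
\]
For such $k$, multiply \eqref{eq:primal} by $x^{t+1}$, use \eqref{eq:sq}, and average over the inner loop. For $j\in I$ this gives
\[
\tfrac12\eta_j\bar x_j^{k+1}\le\alpha_j(\bar x_j^{k+1}-\bar x_j^k)+\frac{c_j}M\big(x_j^{(k+1)M}-x_j^{kM}\big)+\frac{32}M\sum_{t=kM+1}^{(k+1)M}H^t.
\]
The first two terms on the right telescope, and the last is summable. Thus, over any run of consecutive such indices starting at $k_0$, the error terms in \eqref{eq:quasi} sum to at most a number $\chi(k_0)$. This number is independent of the length of the run and tends to zero as $k_0\to\infty$.

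Given $0<\epsilon\le\epsilon_0$, choose a large $k_0$ with $\mathcal E^{k_0}+\chi(k_0)\le\epsilon$. Induction gives $\mathcal E^k\le\epsilon$ for all $k\ge k_0$. Hence $\mathcal E^k\to0$, and \eqref{eq:coercive} and \eqref{eq:inc} give $x^t\to\tilde x$. \qed

\subsection{Linear and convex constraints}

Let $C=\{x\ge0:\tilde B_lx\in\mathcal K_l\text{ for all }l\}$, where the sets $\mathcal K_l$ are closed and convex. Put $\mathcal V(x)=\sum_l\dist(\tilde B_lx,\mathcal K_l)$. Suppose that \eqref{eq:P} has Lagrange multipliers $(\lambda_l)$, as it does for linear constraints or under Slater's condition.

\begin{corollary}\label{cor:con}
Let $\lambda>0$ satisfy $\lambda\ge2\max_l\|\lambda_l\|$. Run Algorithm~\ref{alg} with $B_l=\lambda\tilde B_l$, $h_l=\dist(\cdot,\lambda\mathcal K_l)$ and $\beta>0$. Then $(x^t)$ converges to a solution of \eqref{eq:P}, and
\[
\big|F(\hat x^N)-\min_CF\big|\le\varepsilon_N,\qquad\mathcal V(\hat x^N)\le2\varepsilon_N/\lambda.
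\]
\end{corollary}

\begin{proof}
The multipliers give $F+\frac\lambda2\mathcal V\ge\min_CF$ on $\R^n_{\ge0}$. Therefore $G=F+\lambda\mathcal V\ge\min_CF+\frac\lambda2\mathcal V$, and \eqref{eq:P} and \eqref{eq:G} have the same solutions. Both bounds follow from these inequalities and Theorem~\ref{thm:upper}.
\end{proof}

Here line~6 needs only a Euclidean projection onto each $\mathcal K_l$ and a rescaling. For linear equations and inequalities, it clips each $u_l$ to an interval. The method does require an upper bound on the multipliers. With $M=\lceil1+\kappa\rceil$, an overestimate increases the number of inner steps proportionally, but it increases the number of products with $A$ only logarithmically.

\section{Conclusion and Perspectives}\label{sec:concl}

Up to a factor $\log n$, deterministic Poisson maximum-likelihood estimation under general convex constraints takes $1/\varepsilon$ rounds of forward and adjoint products in high dimension, and constrained EMML attains this complexity. For linear constraints and total variation, its projections can be replaced by explicit multiplicative steps.

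The lower bound relies on determinism, since random probes would detect the blocks of our matrices. The randomized complexity remains open. Theorem~\ref{thm:lower} also leaves room for acceleration on particular sets, such as the simplex or sets that are convex in logarithmic coordinates. We have not optimized the dimension in that theorem or the constant $32$ in Algorithm~\ref{alg}, and we have not tested the algorithm numerically.

\end{document}
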